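# Order optimality of doubly stochastic block gradient descent with local blocks: overlap and a quasi-analyticity barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly stochastic block gradient descent (DSBGD) updates one random block of the signal using one random block of the data. We determine the convergence rates it can attain when the signal blocks are subdomains. Suppose that the forward operator damps the frequency $\zeta$ by the factor $e^{-\omega(|\zeta|)}$. If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, an arbitrarily small overlap of the blocks makes DSBGD order optimal, with a constant stepsize and the discrepancy principle. For such periodic convolutions, and for the Radon transform, this holds without saturation. If the integral diverges, no fixed local blocks give any Hölder rate, for any nontrivial solution. We also obtain the exact rates for disjoint blocks, which are logarithmic for analytic kernels. For periodic problems with $\omega(t)=\beta t$ and cutoff functions adapted to the noise level, the best Hölder exponent with a small overlap $w$ is asymptotic to $w/\beta$.

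## 1 Introduction

Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces. We consider the ill-posed equation $Ax=y^\dagger$, with solution $x^\dagger$ and data $y^\delta$ satisfying $\|y^\delta-y^\dagger\|\le\delta$. Let
$$I_X=D_1+\dots+D_{n_x},\qquad I_Y=E_1+\dots+E_{n_y},\qquad n_x\ge2,$$
be decompositions into nonnegative self-adjoint operators. Starting from $x_1^\delta=x_1$, DSBGD draws independent uniform indices $i_k,j_k$ and sets
$$x_{k+1}^\delta=x_k^\delta-\eta_kD_{j_k}A^*E_{i_k}(Ax_k^\delta-y^\delta).\tag{1.1}$$
The discrepancy principle stops it at
$$k_*=\min\{k\ge1:\|Ax_k^\delta-y^\delta\|\le\tau\delta\},\qquad\tau>1.\tag{1.2}$$
For orthogonal projections $D_j,E_i$, this is the method of Xia and Zhou [18]. If moreover $n_y=1$, it is randomized block coordinate descent (RBCD). The more general operators allow overlapping blocks.

Rabanser, Neumann and Haltmeier [16] analyzed cyclic block descent for operators of tensor product form. Jin and Liu [11] proved weak convergence of RBCD for general operators, and strong convergence for tensor products. Xia and Zhou obtained the optimal rate $\delta^{2\nu/(2\nu+1)}$ for source indices $\nu\le\frac12$. They use decaying stepsizes, an *a priori* stopping rule and the condition
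$$\operatorname{range}(D_jA^*)\subseteq\operatorname{range}(A^*)\quad\text{for all }j.\tag{1.3}$$

Spatial subdomains are one of the motivations in [18], but (1.3) fails for them if $A^*$ produces smooth functions. The experiments there also behave differently in this case. On the test problem `gravity`, reducing the noise fifty-fold lowers the error of DSBGD from $0.206$ to only $0.153$. The error of the Landweber method falls from $0.142$ to $0.031$.

We therefore ask which rates are possible with spatially local updates. The first random update adds a function of restricted support to the iterate. Later updates are unbiased, so they remove this function no faster than the Landweber method could reconstruct it. The attainable rates are thus governed by how smooth a function of restricted support can be.

Theorem 2.1 makes this into a necessary and sufficient condition. Theorems 2.2 and 2.3 give sharp results for disjoint blocks and for cutoffs depending on $\delta$. Theorem 2.4 identifies the saturation index for every compact operator.

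For stochastic gradient methods without signal blocks, the discrepancy principle is studied in [7], and optimal rates under it are proved in [8, 10]. Saturation is studied in [9]. Berthier, Bach and Gaillard [1] showed that the rate of noiseless stochastic gradient descent depends on the regularity of the sampled features as well as that of the solution. This is the closest precedent we know for Theorem 2.4. Overlap and partitions of unity are standard in domain decomposition [17], where they speed up solvers for well-posed problems. Here they change the attainable accuracy. The tools from harmonic analysis are classical [2, 6, 12], and we prove the versions needed.

Section 2 states the results, Section 3 gives general error estimates, and Section 4 derives the rates. Appendix A contains three auxiliary lemmas. The letters $c,C$ denote positive constants independent of $\delta$, and rates refer to $\delta\to0$.

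## 2 Main results and discussions

Let $B=A^*A$ and $L=\max_i\|A^*E_iA\|$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the indices drawn before step $k$. The next assumption holds unless we state otherwise.

**Assumption 2.1.** The stepsize is constant, $\eta_k=\eta$, with $0<\eta L<2(1-\tau^{-1})$.

Define the source sets and the error by
$$\mathcal M_\nu=\{x_1+B^\nu v:\|v\|\le1\},\qquad \mathcal E(\delta)=\sup_{\|y^\delta-y^\dagger\|\le\delta}\mathbb E\big[\|x_{k_*}^\delta-x^\dagger\|^2\big]^{1/2}.$$
We call DSBGD *order optimal on* $\mathcal M_\nu$ if
$$\mathcal E(\delta)\le C\delta^{\frac{2\nu}{2\nu+1}}\quad\text{and}\quad\mathbb E[k_*]\le C\delta^{-\frac2{2\nu+1}},$$
uniformly in $x^\dagger\in\mathcal M_\nu$ and in the data. These are the orders of the Landweber method [4].

In Theorems 2.1–2.3, $X=L^2(\Omega)$, where $\Omega$ is a bounded connected open subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Functions on $\Omega$ are extended by zero. On the torus, Fourier transforms are Fourier series. A *weight* is a continuous, concave, increasing, unbounded function on $[0,\infty)$ that vanishes at $0$.

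**Assumption 2.2.** There is a weight $\omega$ such that
$$c\|e^{-\omega(|\cdot|)}\hat x\|_{L^2}\le\|Ax\|\le C\|e^{-\omega(|\cdot|)}\hat x\|_{L^2}\qquad\text{for all }x\in X.$$

The weight $a\ln(1+t)$ describes operators that smooth by $a$ derivatives. The planar Radon transform has $a=\frac12$ [14]. The weight $\beta t$ describes harmonic continuation over a distance $\beta$.

A *tiling* consists of closed axis-parallel boxes $\Omega_1,\dots,\Omega_{n_x}$ with disjoint interiors that cover a neighborhood of $\overline\Omega$. *Windows* are measurable functions $\chi_j\ge0$ with $\sum_j\chi_j=1$ on $\Omega$, and $D_j$ is multiplication by $\chi_j$.

The windows have *overlap* $w$ if $\chi_j$ vanishes at distance greater than $w$ from $\Omega_j$. We only consider $w$ for which the tiles cover the $w$-neighborhood of $\Omega$. The windows are *local* if each vanishes on some nonempty open subset of $\Omega$. The data blocks $E_i$ are arbitrary.

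Most of our lower bounds allow more freedom than (1.2) and Assumption 2.1. An *admissible run* applies (1.1) to the exact data, which are legitimate data for every $\delta$, subject to two conditions:

- The stepsizes $\eta_k\in[0,c_0/L]$, with $c_0<2$, are $\mathcal F_k$-measurable. They may depend on $\delta$, except that $\eta_1>0$ is fixed.
- The run ends at a stopping time $T=T(\delta)$ with $\mathbb E[T]=O(\delta^{-q})$ for some $q>0$. This time may depend on $x^\dagger$.

**Theorem 2.1 (Rates attainable with local blocks).** *Let Assumption 2.2 hold and $0<\nu\le\frac12$. Let $\Phi(\delta)=e^{-\gamma(\ln(1/\delta))}$, where $\gamma$ is a weight with $\gamma(t)\le\frac{2\nu}{2\nu+1}t$ for large $t$. For windows independent of $\delta$, the following are equivalent.*

*(i) $\displaystyle\int_1^\infty\frac{\gamma(\omega(t))}{t^2}\,dt<\infty$.*

*(ii) For every tiling and every $w>0$ there are windows of overlap $w$ such that, for any data blocks, $\mathcal E(\delta)\le C\Phi(\delta)$ for all $x^\dagger\in\mathcal M_\nu$.*

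*(iii) There are local windows, data blocks, one solution $x^\dagger\ne x_1$ and an admissible run with $\mathbb E\|x_T-x^\dagger\|=O(\Phi(\delta))$.*

Linear weights $\gamma$ give the main dichotomy.

**Corollary 2.1.** *Let Assumption 2.2 hold. If*
$$\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty,\tag{2.1}$$
*then every tiling has windows of arbitrarily small overlap for which DSBGD is order optimal on $\mathcal M_\nu$ for all $\nu\le\frac12$. If (2.1) fails, no admissible run with fixed local windows has error $O(\delta^p)$, for any $p>0$ and any $x^\dagger\neq x_1$.*

Condition (2.1) is the Denjoy–Carleman condition. It holds for $a\ln(1+t)$ and for $t^\alpha$ with $\alpha<1$, and it fails for $\omega(t)=t$. In the last case, writing $\ell=\ln(1/\delta)$, the rate $e^{-\ell/\ln^2\ell}$ is attainable and $e^{-\ell/\ln\ell}$ is not.

The next two theorems use a nondegeneracy condition:
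$$B(x^\dagger-x_1)\text{ has a nonzero trace, inside }\Omega,\text{ on an interface between two tiles.}\tag{2.2}$$
If an interface meets $\Omega$, this excludes only a proper closed subspace of the representers $v$.

**Theorem 2.2 (Disjoint blocks).** *Let Assumption 2.2 hold and $\chi_j=1_{\Omega_j}$.*

*(i) Let $\omega(t)=a\ln(1+t)$ with $a>\frac12$. Then DSBGD is order optimal on $\mathcal M_\nu$ for $\nu\le\frac1{4a}$. If $\nu\ge\frac1{4a}$ and $x^\dagger\in\mathcal M_\nu$ satisfies (2.2), then $\mathcal E(\delta)\asymp\delta^{1/(2a+1)}$.*

*(ii) Let $\omega(t)=\beta t^\alpha$ with $0<\alpha\le1$. If $\nu>0$ and $x^\dagger\in\mathcal M_\nu$ satisfies (2.2), then $\mathcal E(\delta)\asymp|\ln\delta|^{-1/(2\alpha)}$. The lower bound holds for every admissible run.*

**Remark 2.1.** The negative part of Corollary 2.1 and the lower bound in Theorem 2.2(ii) need Assumption 2.2 only through the approximation property (4.3) below, provided that $Ax^\dagger\ne Ax_1$. By Bernstein's approximation theorem, (4.3) holds with $\omega(t)=t$ for every integral operator on an interval whose kernel is real analytic on the closed square. This includes the continuous problems `gravity` and `shaw`. Under (2.2), their error with disjoint subintervals is at least $c|\ln\delta|^{-1/2}$, which is consistent with the stagnation in [18, Tables 2 and 3].

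In the analytic case, Hölder rates return if the shape of the windows may depend on $\delta$.

**Theorem 2.3 (Windows adapted to the noise level).** *Let Assumption 2.2 hold with $\omega(t)=\beta t$, and fix a tiling.*

*(i) If $\nu<\frac{w}{2(w+\beta)}$, there are $\delta$-dependent windows of overlap $w$ for which DSBGD is order optimal on $\mathcal M_\nu$.*

*(ii) Let $\Omega=\mathbb T^d$, and let $x^\dagger$ belong to some $\mathcal M_\nu$ and satisfy (2.2). Let $p(w)$ be the supremum of all $p$ such that $\mathcal E(\delta)=O(\delta^p)$ for some $\delta$-dependent windows of overlap $w$. Then*
$$\lim_{w\to0}\frac{p(w)}{w}=\frac1\beta.$$

To treat smoother solutions we return to general Hilbert spaces. With $\sup\emptyset=0$, define
$$\nu_*=\sup\big\{\nu>0:\ D_jA^*E_i\operatorname{range}((AA^*)^\nu)\subseteq\operatorname{range}(B^\nu)\ \text{ for all }i,j\big\}.$$

**Theorem 2.4 (Saturation index).** *Let $A$ be compact. If $\nu<\nu_*$, then DSBGD is order optimal on $\mathcal M_\nu$. If $\nu>\nu_*$, no a priori stopping rule gives the root mean squared error $O(\delta^{2\nu/(2\nu+1)})$ uniformly on $\mathcal M_\nu$.*

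**Corollary 2.2.** *We have $\nu_*=\infty$ in the following two cases.*

*(i) $A$ is a convolution on $L^2(\mathbb T^d)$ satisfying Assumption 2.2 and (2.1). Both $D_j$ and $E_i$ are multiplications by windows from Lemma A.1 with $h=\omega$.*

*(ii) $A$ is the Radon transform from $L^2$ of the unit disk to $L^2(S^1\times(-1,1),(1-s^2)^{-1/2}d\theta\,ds)$. The $E_i$ restrict the data to sets of angles, and the windows are smooth on the closed disk.*

*In case (ii), disjoint tiles with an interface in the disk give $\nu_*\le\frac12$.*

**Remark 2.2.** Condition (1.3) implies $\nu_*\ge\frac12$. Without a condition of this kind, the limit need not be the minimum-norm solution, as is known for matrices [13]. For $A=(1\ \ 1)$, $x_1=0$, $y^\dagger=2$ and $\eta=\frac12$, the first coordinate of the limit is uniformly distributed on $[0,2]$. Thus [18, Theorems 2.1 and 3.1] require a hypothesis on the null space. We do not use those theorems.

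**Remark 2.3.** Our lower bounds concern the iteration (1.1) with a fixed first stepsize. They do not cover first stepsizes that vanish with $\delta$, or methods that store and later correct their updates. Theorem 2.4 leaves the endpoint $\nu=\nu_*$ open.

## 3 General error estimates

Write $e_k^\delta=x_k^\delta-x^\dagger$ and $r_k^\delta=Ax_k^\delta-y^\delta$, and omit the superscript for exact data. Let
$$n=n_xn_y,\qquad S_{ij}=D_jA^*E_i,\qquad P=I-\eta n^{-1}B.$$
Since $\|B\|\le n_yL$ and $n_x\ge2$, we have $\eta\|B\|/n<1$. Let $F_s$ and $\tilde F_s$ be the spectral projections of $B$ and $AA^*$ for $[0,s]$. No constant in this section depends on the choice of the $D_j$.

We have $\sum_jD_j^2\preceq I$ and $\|A^*E_ir\|^2\le L\langle E_ir,r\rangle$. Hence $\sum_{i,j}\|S_{ij}r\|^2\le L\|r\|^2$. Expanding the square as in [18] gives
$$\mathbb E\big[\|e_{k+1}^\delta\|^2\mid\mathcal F_k\big]\le\|e_k^\delta\|^2-\frac{\eta_k}n\Big((2-\eta_kL)\|r_k^\delta\|^2-2\delta\|r_k^\delta\|\Big).\tag{3.1}$$
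For exact data the last term is absent. So for every finite stopping time $T$,
$$\mathbb E\sum_{k\ge T}\eta_k\|r_k\|^2\le C\,\mathbb E\|e_T\|^2.\tag{3.2}$$
We also have
$$e_{k+1}=e_k-\eta_kn^{-1}A^*r_k+\mu_k,\qquad\mu_k=\eta_k(n^{-1}A^*-S_{i_kj_k})r_k.\tag{3.3}$$
The $\mu_k$ are martingale differences, and $\sum_k\mathbb E\|\mu_k\|^2\le C\|e_1\|^2$ by (3.2). Formulas (3.1)–(3.3) also hold for admissible runs.

### 3.1 Upper bounds under the discrepancy principle

**Lemma 3.1.** *For every integer $K\ge1$,*
$$\mathbb E\|e_{k_*}^\delta\|^2+\delta^2\,\mathbb E[k_*]\le C\big(\mathbb E\|e_K\|^2+K\delta^2\big).$$

*Proof.* Continue the iteration beyond $k_*$. The difference $x_k^\delta-x_k$ is the iterate for the solution $0$, the initial guess $0$ and the data $y^\delta-y^\dagger$. By (3.1), its mean square grows by at most $C\delta^2$ per step. It therefore suffices to prove the bound with $e_K^\delta$ in place of $e_K$.

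For $k<k_*$, Assumption 2.1 shows that the decrease in (3.1) is at least $c\delta^2$. Summation and Fatou's lemma give
$$\mathbb E\big[\|e_{k_*}^\delta\|^2\,1_{k_*\ge K}\big]+c\delta^2\,\mathbb E(k_*-K)_+\le\mathbb E\|e_K^\delta\|^2.$$
For $k<K$, the conditional mean follows the Landweber iteration:
$$\mathbb E[e_K^\delta\mid\mathcal F_k]=e_k^\delta-\frac\eta n\sum_{l=0}^{K-k-1}P^lA^*r_k^\delta.$$
The operator applied to $r_k^\delta$ has norm at most $(K\eta/n)^{1/2}$. On $\{k_*=k\}$, Jensen's inequality thus yields
$$\|e_k^\delta\|^2\le2\,\mathbb E\big[\|e_K^\delta\|^2\mid\mathcal F_k\big]+CK\delta^2.$$
Integrate over this event and sum over $k<K$. ∎

The following functions measure the total error placed in the small singular values:
$$Q_N(s)=\|F_se_1\|^2+\sum_{k\le N}\mathbb E\|F_s\mu_k\|^2,\qquad Q(s)=\lim_{N\to\infty}Q_N(s)\le C\|e_1\|^2.$$
By (3.3) and $P^2\preceq P$,
$$\mathbb E\|F_se_{k+1}\|^2\le\mathbb E\|F_se_k\|^2-\frac\eta n\mathbb E\|\tilde F_sr_k\|^2+\mathbb E\|F_s\mu_k\|^2.$$
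Summing over $k<N$, and using $\frac\eta n\|\tilde F_sr_N\|^2\le\|F_se_N\|^2$, we get
$$\mathbb E\|F_se_N\|^2\le Q_{N-1}(s),\qquad\frac\eta n\sum_{k\le N}\mathbb E\|\tilde F_sr_k\|^2\le Q_{N-1}(s).\tag{3.4}$$

**Proposition 3.1.** *For $0<s\le\|B\|$,*
$$\mathbb E\|e_{k_*}^\delta\|^2+\delta^2\,\mathbb E[k_*]\le C\Big(\frac{\delta^2}s+\sum_{l\ge0}e^{-2^l}Q(4^ls)\Big).$$

*Proof.* Let $a_k=\mathbb E\|e_k\|^2$ and $c_1=\eta(2-\eta L)/n$, so that $c_1\|B\|\le1$. We have $\|r_k\|^2\ge t(\|e_k\|^2-\|F_te_k\|^2)$. Hence (3.1) and (3.4) give
$$a_{k+1}\le(1-c_1t)a_k+c_1t\,Q(t),\qquad0<t\le1/c_1.$$
Let $l_0$ be the largest integer with $4^{l_0}s\le1/c_1$. Then $a_1\le Q(4^{l_0+1}s)$.

For $l=l_0,\dots,0$ in turn, use the recursion with $t=4^ls$ for $\lceil2^{-l}/(c_1s)\rceil$ steps. This phase turns a bound $b$ on $a_k$ into $Q(4^ls)+e^{-2^l}b$. We arrive at an index $K\le5/(c_1s)$ with
$$a_K\le\sum_{l\ge0}e^{1-2^l}Q(4^ls).$$
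Lemma 3.1 finishes the proof. ∎

Put $s_\delta=\delta^{2/(2\nu+1)}$ and $\varphi(s)=\max_j\|F_sD_jA^*\|$.

**Corollary 3.1.** *(a) If $Q(s)\le Cs^{2\nu}$ for all $s>0$ and $x^\dagger\in\mathcal M_\nu$, then DSBGD is order optimal on $\mathcal M_\nu$. This holds in particular if $\varphi(s)\le Cs^\nu$.*

*(b) For $0<\theta<1$ and $x^\dagger\in\mathcal M_\nu$,*
$$\mathbb E\|e_{k_*}^\delta\|^2+\delta^2\,\mathbb E[k_*]\le C\big(s_\delta^{2\nu}+\varphi(s_\delta^\theta)^2\big).$$

*Proof.* Since $\mathbb E\|F_s\mu_k\|^2\le\eta^2\varphi(s)^2\,\mathbb E\|r_k\|^2$, estimate (3.2) gives $Q(s)\le s^{2\nu}+C\varphi(s)^2$ on $\mathcal M_\nu$. Apply Proposition 3.1 with $s=s_\delta$. For (b), note that $\varphi$ is nondecreasing, and that the terms with $4^ls_\delta>s_\delta^\theta$ contribute less than any power of $\delta$. ∎

### 3.2 The effect of the first update

**Lemma 3.2.** *For an admissible run, let $Z=\mathbb E\sum_{k<T}\eta_k\|r_k\|$. Then $Z\le C\|e_1\|(\mathbb E[T])^{1/2}$. For each $j$ there is $z\in Y$ with*
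$$\|D_jBe_1-A^*z\|\le C\,\mathbb E\|e_T\|,\qquad\|z\|\le CZ.$$

*Proof.* The bound on $Z$ follows from (3.2) and the Cauchy–Schwarz inequality. Since $\mathcal F_1$ is trivial, either $T=1$ or $T\ge2$ surely. In the first case take $z=0$.

In the second case, (3.3) gives
$$e_T=e_1+\sum_{k<T}\mu_k-A^*u,\qquad u=n^{-1}\sum_{k<T}\eta_kr_k.$$
Apply the operator $\Delta=\mathbb E[\,\cdot\mid j_1=j]-\mathbb E[\,\cdot\,]$. It annihilates $e_1$. It also annihilates $\sum_{2\le k<T}\mu_k$, by optional stopping for an $L^2$-bounded martingale. Therefore
$$\Delta e_T=-\frac{\eta_1}{n_y}D_jBe_1+A^*\Big(\frac{\eta_1}nr_1-\Delta u\Big).$$
Since $\|\Delta v\|\le(n_x+1)\mathbb E\|v\|$ for every random vector $v$, the assertion follows. ∎

## 4 Convergence rates

For a weight $h$, let $H^h$ be the space of functions on $\mathbb R^d$, or on $\mathbb T^d$, with $\|f\|_h=\|e^{h(|\cdot|)}\hat f\|_{L^2}<\infty$. Write $f_{\le M}$ and $f_{>M}$ for the parts of $f$ with frequencies $|\zeta|\le M$ and $|\zeta|>M$.

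By Douglas' lemma [3], Assumption 2.2 has two consequences. Every $A^*z$ is the restriction to $\Omega$ of some $f$ with $\|f\|_\omega\le C\|z\|$. Conversely, every $f\in H^\omega$ restricts to some $A^*z$ with $\|z\|\le C\|f\|_\omega$. Since $\|F_sA^*\|\le\sqrt s$, it follows that
$$\|F_s(f|_\Omega)\|\le C\sqrt s\,\|f\|_\omega.\tag{4.1}$$
Hence, for every $M$,
$$\varphi(s)\le C\max_j\sup_{\|f\|_\omega\le1}\Big(\sqrt s\,\|(\chi_jf)_{\le M}\|_\omega+\|(\chi_jf)_{>M}\|_{L^2}\Big).\tag{4.2}$$

Let $\mathcal P_m$ denote the polynomials of degree at most $m$. For every closed cube $U\subset\Omega$,
$$\operatorname{dist}_{L^2(U)}(A^*z,\mathcal P_m)\le Ce^{-\omega(cm)}\|z\|.\tag{4.3}$$
To see this, split the extension $f$ at $M=cm$. The part $f_{>M}$ obeys the bound. On $U$, the Taylor remainder of $f_{\le M}$ is at most
$$C(1+M)^{d/2}\frac{(M\operatorname{diam}U)^{m+1}}{(m+1)!}\|f\|_{L^2}.$$
For small $c$ this is at most $Ce^{-m}\|f\|_{L^2}$, and $\omega(cm)\le C+m$ by concavity.

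Combining (4.3) with Lemma 3.2, we obtain for every admissible run
$$\operatorname{dist}_{L^2(U)}(\chi_jBe_1,\mathcal P_m)\le C\big(\mathbb E\|e_T\|+e^{-\omega(cm)}Z\big).\tag{4.4}$$

### 4.1 Fixed local windows

*Proof of Theorem 2.1 and Corollary 2.1.* **(i)⇒(ii).** By concavity, $\gamma(t)/t$ decreases to a limit.

Suppose that the limit is positive, so that (2.1) holds. Take the windows of Lemma A.1 with $h=\omega$. They act boundedly on $H^\omega$, and (4.1) gives $\varphi(s)\le C\sqrt s$. By Corollary 3.1(a), DSBGD is order optimal for all $\nu\le\frac12$. This proves (ii) in this case, and also the first part of Corollary 2.1.

Suppose now that $\gamma(t)=o(t)$. Take the windows of Lemma A.1 with the weight $h=\gamma\circ\omega$. For every $N$ we have $H^\omega\subset H^{Nh}$, so (4.2) gives
$$\varphi(s)\le C_N\big(\sqrt s\,e^{\omega(M)}+e^{-Nh(M)}\big).$$
Choose $s=s_\delta^{1/2}$, $N=8\nu+4$ and $\omega(M)=N^{-1}\ln(1/\delta)$. The first term equals $\delta^{1/N}$, which is $O(\Phi(\delta))$. The second is at most $\Phi(\delta)$, because $N\gamma(t/N)\ge\gamma(t)$. Corollary 3.1(b) gives (ii).

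**(ii)⇒(iii).** Take two tiles whose interiors both meet $\Omega$. For small $w$ the windows are local. The discrepancy principle gives an admissible run, since $\mathbb E[k_*]=O(\delta^{-2})$ by Lemma 3.1 with $K=1$.

**(iii)⇒(i).** In (4.4) we have $Z=O(\delta^{-q})$. Given $m$, choose $\delta$ with $(q+1)\ln(1/\delta)=\omega(cm)$. Then
$$\operatorname{dist}_{L^2(U)}(\chi_jBe_1,\mathcal P_m)\le C(\Phi(\delta)+\delta)\le C\exp\Big(-\frac{\gamma(\omega(cm))}{q+1}\Big).$$
Suppose that (i) fails. Each $\chi_jBe_1$ vanishes on an open set, so by Lemma A.2 it vanishes on $\Omega$. Summing over $j$ gives $Be_1=0$. This is impossible, since $A$ is injective and $e_1\ne0$.

The second part of Corollary 2.1 follows by taking $\gamma(t)=pt$ with $p$ small. ∎

### 4.2 Disjoint blocks

We first reduce (2.2) to one dimension. Choose a small closed cube $U$ in the interior of $\Omega\cap(\Omega_j\cup\Omega_{j'})$, bisected by a piece of interface on which $Be_1$ has nonzero trace. Use coordinates $(t,t')$ in which the interface is $t=0$ and $\Omega_j$ lies on the side $t>0$.

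For an $L^2$ function $\psi$ supported in the cross-section of $U$, set
$$[f](t)=\int f(t,t')\psi(t')\,dt'.$$
This operation is bounded in $L^2$ and preserves $\mathcal P_m$. By the trace theorem $[Be_1]$ is continuous, and we choose $\psi$ so that $[Be_1](0)\ne0$.

*Proof of Theorem 2.2.* **Upper bounds.** In both cases $H^\omega$ embeds in a Sobolev space of order greater than $\frac12$. The trace theorem, applied on slabs around the faces of $\Omega_j$, shows that translation by $y$ changes $1_{\Omega_j}f$ by at most $C|y|^{1/2}\|f\|_\omega$ in $L^2$. Averaging over $|y|\le1/M$ and using Plancherel's identity, we get
$$\|(1_{\Omega_j}f)_{>M}\|_{L^2}\le CM^{-1/2}\|f\|_\omega,\qquad M\ge1.$$

In case (i), a dyadic sum gives $\|(1_{\Omega_j}f)_{\le M}\|_\omega\le CM^{a-1/2}\|f\|_\omega$. With $M=s^{-1/(2a)}$, estimate (4.2) yields $\varphi(s)\le Cs^{1/(4a)}$. Apply Corollary 3.1(a).

In case (ii), choose $\omega(M)=\frac14\ln(1/s)$ in (4.2). This gives $\varphi(s)\le C|\ln s|^{-1/(2\alpha)}$. Apply Corollary 3.1(b).

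**Lower bounds.** The function $[\chi_jBe_1]$ jumps at $0$. By Lemma A.3 and (4.4), for large $m$,
$$cm^{-1/2}\le\mathbb E\|e_T\|+e^{-\omega(cm)}Z.\tag{4.5}$$
In case (ii), take $m=\lceil C'|\ln\delta|^{1/\alpha}\rceil$ with $C'$ large. The last term is then $O(\delta)$, and the bound follows.

In case (i) we need a sharper estimate of $Z$. Let $T_l$ be the index (1.2) for exact data and the noise level $2^l\delta$, and take $T=T_0$. Then $T_{l+1}\le T_l$, and $T_l=1$ for large $l$. Also $\|r_k\|>2^l\delta$ for $k<T_l$. By (3.2) and the upper bound just proved,
$$Z\le\sum_{l\ge0}\frac{\eta}{2^l\delta}\,\mathbb E\!\!\sum_{T_{l+1}\le k<T_l}\!\!\|r_k\|^2\le C\sum_{l\ge0}\frac{\mathbb E\|e_{T_{l+1}}\|^2}{2^l\delta}\le C\sum_{l\ge0}(2^l\delta)^{\frac2{2a+1}-1}\le C\delta^{-\frac{2a-1}{2a+1}}.$$
For levels $2^l\delta$ that are not small we used $\mathbb E\|e_{T_{l+1}}\|^2\le\|e_1\|^2$.

Take $m=\lceil C'\delta^{-2/(2a+1)}\rceil$ with $C'$ large. The last term of (4.5) is at most half the left side. Hence $\mathbb E\|e_T\|\ge c\delta^{1/(2a+1)}$. ∎

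### 4.3 Windows adapted to the noise level

*Proof of Theorem 2.3.* **(i)** We use mollifiers of Kaiser–Bessel type. Let $\sigma$ be the uniform probability measure on the sphere $S^d\subset\mathbb R^{d+1}$. By rotation invariance and analytic continuation, there is an entire function $\Psi$ with
$$\int e^{-iv\cdot y}\,d\sigma(y)=\Psi(v\cdot v)\qquad\text{for all }v\in\mathbb C^{d+1}.$$
For $R\ge1$, let $\phi$ be the law of $w(y_1,\dots,y_d)$ under the probability measure proportional to $e^{wRy_{d+1}}d\sigma(y)$. It is supported in the ball of radius $w$, and
$$\hat\phi(\zeta)=\frac{\Psi(w^2(|\zeta|^2-R^2))}{\Psi(-w^2R^2)}.$$
For $|\zeta|\ge R$, the numerator has modulus at most $1$. The denominator is at least $cR^{-d/2}e^{wR}$, as one sees by integrating over a cap of radius $R^{-1/2}$.

Let $\chi_j=1_{\Omega_j}*\phi$. Using $\|f\|_\infty\le C\|f\|_\omega$ and Young's inequality, we get
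$$\|(\chi_j)_{>R}\,f\|_{L^2}\le CR^{d/2}e^{-wR}\|f\|_\omega,\qquad\|(\chi_j)_{\le R}\,f\|_\omega\le CR^de^{\beta R}\|f\|_\omega.$$
By (4.1), $\varphi(s)\le CR^d(\sqrt s\,e^{\beta R}+e^{-wR})$.

Fix $\theta<1$ with $\nu<\frac{\theta w}{2(w+\beta)}$, and take $R=\frac{\theta\ln(1/s_\delta)}{2(w+\beta)}$. Then $\varphi(s_\delta^\theta)\le Cs_\delta^\nu$. The constant in Corollary 3.1(b) does not depend on the windows, so (i) follows.

**(ii)** For small $w$, part (i) gives $p(w)\ge w/(2w+\beta)$. For the converse, suppose that $\mathcal E(\delta)=O(\delta^p)$ with $p>0$. Constants below may depend on $w$.

Since $\mathbb E[k_*]=O(\delta^{-2})$, Lemma 3.2 provides $z$ with
$$\|z\|\le C/\delta,\qquad\|\chi_jBe_1-A^*z\|\le C\delta^p.$$
For small $w$, the window $\chi_j$ equals $0$ on $U\cap\{t<-w\}$ and $1$ on $U\cap\{t>w\}$.

Let $f$ and $g$ be the convolutions of $[Be_1]$ and $[A^*z]$ with a smooth probability density supported in $[-w^2,w^2]$. Put $b=w+w^2$. For small $w$, the function $f$ has no zero in $[-b,b]$. For some $r>0$ independent of $w$, we have:

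- $g=O(\delta^p)$ in $C^1[-r,-b]$, and $g-f=O(\delta^p)$ in $C^1[b,r]$;
- $g=O(1)$ in $C^1(\mathbb R)$;
- $f$ and $g$ are periodic and holomorphic for $|\operatorname{Im}t|<\beta$, and $|g|+|g'|\le C/\delta$ on $|\operatorname{Im}t|\le\beta'$, for each $\beta'<\beta$.

Let $W=g'f-gf'$, and define the subharmonic function
$$v=\frac{\ln(|W|/C)}{\ln(1/\delta)}$$
with $C$ large. The three lines theorem gives $v(t)\le|\operatorname{Im}t|/\beta'$ in the strip. Moreover, $v\le-p$ on the slits $[-r,-b]\cup[b,r]$.

We may assume $r<\beta'$. In the disk $|t|<r$ with these slits removed, the function $\operatorname{Re}\sqrt{b^2-t^2}$ is harmonic and at least $|\operatorname{Im}t|$. Let $\varpi$ be the harmonic measure of the circle $|t|=r$ in this domain. The maximum principle gives
$$v(t)\le\frac{\operatorname{Re}\sqrt{b^2-t^2}}{\beta'}-p\,(1-\varpi(t)).$$
The number $\epsilon(w)=\sup_{[-b,b]}\varpi$ tends to $0$ with $w$. Indeed, Brownian motion hits the slits with probability bounded below in each dyadic annulus between the radii $b$ and $r$. On $[-b,b]$ we thus have $v\le b/\beta'-p(1-\epsilon(w))$.

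On the other hand,
$$\int_{-b}^b\frac W{f^2}\,dt=\frac{g(b)}{f(b)}-\frac{g(-b)}{f(-b)}=1+O(\delta^p).$$
So $\max_{[-b,b]}|W|$ is bounded below as $\delta\to0$. This forces $p(1-\epsilon(w))\le b/\beta'$. Let $w\to0$, and then $\beta'\to\beta$. ∎

### 4.4 The saturation index

Let $t$ range over the numbers $2^{-l}\|B\|$ with $l\ge0$. Put
$$\Pi_t=\tilde F_t-\tilde F_{t/2},\qquad\kappa(s,t)=\max_{i,j}\|F_sS_{ij}\Pi_t\|.$$

*Proof of Theorem 2.4.* **The case $\nu<\nu_*$.** Choose $\nu'>\nu$ for which the range inclusions hold. By Douglas' lemma, $S_{ij}(AA^*)^{\nu'}=B^{\nu'}T_{ij}$ with $T_{ij}$ bounded. Hence $\kappa(s,t)\le C(s/t)^{\nu'}$.

The restriction of $S_{ij}$ to $\overline{\operatorname{range}(A)}$ is compact, with range in $\mathcal N(A)^\perp$. Therefore $\kappa(s,t)\le\epsilon(s)$, where $\epsilon(s)\to0$ as $s\to0$. Summing two geometric series, we obtain
$$\sum_t\kappa(s,t)(t/s)^\nu\le C\epsilon(s)^{1-\nu/\nu'}.$$

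Let $x^\dagger\in\mathcal M_\nu$ and $\Theta_N=\sup_{s>0}s^{-\nu}Q_N(s)^{1/2}$, so that $\Theta_0\le1$. Since $r_k=\sum_t\Pi_tr_k$, Minkowski's inequality and (3.4) give
$$Q_N(s)^{1/2}\le s^\nu+C\sum_t\kappa(s,t)Q_{N-1}(t)^{1/2}\le s^\nu\big(1+C\epsilon(s)^{1-\nu/\nu'}\Theta_{N-1}\big).$$
The coefficient of $\Theta_{N-1}$ is at most $\frac12$ for $s$ below some $s_0$. For $s>s_0$ we use $Q_N(s)\le C$. Thus $\Theta_N\le C+\frac12\Theta_{N-1}$, and so $Q(s)\le Cs^{2\nu}$. Corollary 3.1(a) applies.

**The converse.** Suppose that a rule $K=K(\delta)$ has error at most $C_0\delta^{2\nu/(2\nu+1)}$ on $\mathcal M_\nu$. We show that $\nu_*\ge\nu$. The first step follows the converse theorems for linear methods [15].

Take $x^\dagger=x_1$, and noise concentrated near a spectral point $\lambda>0$. The mean of the iterate shows that
$$\delta\lambda^{-1/2}\big(1-(1-\eta\lambda/n)^{K-1}\big)\le C_0\delta^{\frac{2\nu}{2\nu+1}}.$$
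Given a small $s$, choose $\delta=(2C_0\sqrt s)^{2\nu+1}$. Then $(1-\eta\lambda/n)^{K-1}\ge\frac12$ at all spectral points $\lambda\le s$. Hence $\|F_su\|\le2\|P^lu\|$ for all $u$ and all $l<K$.

For any $x^\dagger\in\mathcal M_\nu$, formula (3.3) gives
$$\mathbb E\|e_K\|^2=\|P^{K-1}e_1\|^2+\sum_{k<K}\mathbb E\|P^{K-1-k}\mu_k\|^2.$$
The terms of $Q(s)$ with $k\ge K$ are controlled by (3.2). It follows that $Q(s)\le C\,\mathbb E\|e_K\|^2\le Cs^{2\nu}$. Since $Q$ is bounded, this holds for all $s>0$.

We have $S_{i_kj_k}r_k=n^{-1}A^*r_k-\mu_k/\eta$, and each pair $(i,j)$ has probability $1/n$. So (3.4) yields
$$\sum_k\mathbb E\|F_sS_{ij}r_k\|^2\le CQ(s).$$
By Jensen's inequality and homogeneity,
$$\sum_{k\ge1}\|F_sS_{ij}AP^{k-1}B^\nu v\|^2\le Cs^{2\nu}\|v\|^2\qquad\text{for all }v\in X.\tag{4.6}$$

Let $z\in\operatorname{range}(\Pi_t)$ and $N=\lceil\|B\|/t\rceil$. For $\lambda\le t$ and $k\le N$ we have $(1-\eta\lambda/n)^{k-1}\ge1-\eta\|B\|/n>0$. By spectral calculus we can therefore write
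$$z=\sum_{k\le N}AP^{k-1}B^\nu v\qquad\text{with}\quad\|v\|\le Ct^{1/2-\nu}\|z\|.$$
Now (4.6) and the Cauchy–Schwarz inequality give $\kappa(s,t)\le C(s/t)^\nu$. In particular, $F_0S_{ij}\Pi_t=0$.

For $0<\nu''<\nu$ we deduce
$$(t/s)^{\nu''}\kappa(s,t)\le C\min\big\{(t/s)^{\nu''},(s/t)^{\nu-\nu''}\big\}.$$
Schur's test over dyadic $s$ and $t$ shows that $B^{-\nu''}S_{ij}(AA^*)^{\nu''}$ is well defined and bounded. Hence $\nu_*\ge\nu''$ for every $\nu''<\nu$. ∎

*Proof of Corollary 2.2.* (i) Both ranges in the definition of $\nu_*$ equal $H^{2\nu\omega}$. This space is invariant under $A^*$, $D_j$ and $E_i$.

(ii) The eigenspaces of $B$ are $V_m=\mathcal P_m\ominus\mathcal P_{m-1}$, with eigenvalues $4\pi/(m+1)$ [14, Section IV.3]. The operator $A^*E_iA$ is an integral, over directions, of twice the average along parallel chords. Each such average is self-adjoint and preserves every $\mathcal P_m$. It therefore preserves every $V_m$; compare [5].

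So $A^*E_i$ maps the mutually orthogonal spaces $AV_m$ into $V_m$, with norm $O((m+1)^{-1/2})$. For $z\in\operatorname{range}((AA^*)^\nu)$, the function $g=A^*E_iz$ thus satisfies
$$\operatorname{dist}_{L^2}(g,\mathcal P_m)=O(m^{-\nu-1/2}).$$
A smooth window has uniform polynomial approximations with error $O(m^{-N})$ for every $N$. Hence $\chi_jg$ satisfies the same bound as $g$, and lies in $\operatorname{range}(B^\nu)$.

For disjoint tiles, apply the range inclusion to the eigenvector $A1$ of $AA^*$ and sum over $i$. This gives $1_{\Omega_j}\in\operatorname{range}(B^\nu)$, and so $\operatorname{dist}_{L^2}(1_{\Omega_j},\mathcal P_m)=O(m^{-\nu})$. Averaging along an interface and applying Lemma A.3 shows that $\nu\le\frac12$. ∎

## Appendix A. Auxiliary estimates

The first lemma uses Ingham's construction [6].

**Lemma A.1.** *Let $h$ be a weight with $\int_1^\infty h(t)t^{-2}dt<\infty$. For every tiling and every $w>0$, there are windows of overlap $w$ that act boundedly on $H^{Nh}$ for all $N>0$.*

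*Proof.* Multiply $h(t)+\ln(1+t)$ by a factor that tends to infinity sufficiently slowly. This gives a continuous increasing function $\tilde h$ with $\tilde h(0)=0$,
$$\frac{\tilde h(t)}{h(t)+\ln(1+t)}\to\infty,\qquad\int_1^\infty\frac{\tilde h(t)}{t^2}\,dt<\infty.$$
The numbers $t_k=\tilde h^{-1}(k)$ satisfy $\sum_k1/t_k<\infty$.

Let $U_k$ be independent and uniform on $[-1,1]^d$. Let $\phi$ be the law of $\sum_{k\ge k_0}e\sqrt d\,U_k/t_k$. For large $k_0$ it is supported in the ball of radius $w$.

Each summand with $t_k\le|\zeta|$ contributes a factor at most $e^{-1}$ to $|\hat\phi(\zeta)|$. Hence $|\hat\phi(\zeta)|\le Ce^{-\tilde h(|\zeta|)}$. The windows $\chi_j=1_{\Omega_j}*\phi$ therefore satisfy $e^{Nh(|\cdot|)}\hat\chi_j\in L^1$. Weights are subadditive, so Young's inequality completes the proof. ∎

The second lemma is a form of Beurling's quasi-analyticity theorem [12, Chapter VII]. The proof is a spreading argument of the kind used in [2].

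**Lemma A.2.** *Let $g\in L^2(\Omega)$ vanish on a nonempty open set. Suppose that for every closed cube $U\subset\Omega$ there is a nondecreasing function $H$ with*
$$\sum_m\frac{H(m)}{m^2}=\infty\qquad\text{and}\qquad\operatorname{dist}_{L^2(U)}(g,\mathcal P_m)\le Ce^{-H(m)}.$$
*Then $g=0$.*

*Proof.* **Step 1.** Let $|b|\le\frac12$, $0<h\le\frac18$ and $0<\epsilon<1$. Suppose that a polynomial $p$ of degree at most $m$ satisfies $|p|\le1$ on $[-1,1]$ and $|p|\le\epsilon$ on $[-1,b]$. We claim that
$$|p|\le e^{C_1mh}\epsilon^{1/24}\quad\text{on }[-1,b+h],\tag{A.1}$$
with an absolute constant $C_1$.

In the complement of $[-1,1]$, let $G$ be the Green function with pole at infinity, and let $\varpi$ be the harmonic measure of $[-1,b]$. The maximum principle gives $\ln|p|\le mG+\varpi\ln\epsilon$.

On the circle $|z-b|=2h$ we have $G\le C_1h$. From any point of its left half, the segment $[b-2h,b]$ subtends an angle of at least $\pi/4$. Comparison with a half-plane gives $\varpi\ge\frac14$ there. For $|z-b|\le h$, the Poisson kernel of this disk is at least $\frac13$ relative to the uniform measure. Subharmonicity of $\ln|p|$ now gives (A.1).

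**Step 2.** Let $u$ be continuous on $[-1,1]$, with $|u|\le\frac12$ and $u=0$ on $[-1,-\frac12]$. Suppose that $\|u-p_m\|_\infty\le e^{-H(m)}$ with $p_m\in\mathcal P_m$ and $H$ as in the statement. We show that $u=0$ on $[-1,\frac12]$.

Put $\Lambda=96$. For $l\ge1$, let $m_l$ be the least positive integer with $H(m_l)\ge\Lambda^l$, and let
$$h_l=\min\Big\{\frac18,\ \frac{\Lambda^{l-1}}{C_1m_l}\Big\}.$$
Since $\sum_mH(m)m^{-2}\le C+2\sum_l\Lambda^{l+1}/m_l$, we have $\sum_lh_l=\infty$.

Suppose that $|u|\le e^{-\Lambda^l}$ on $[-1,b]$, with $|b|\le\frac12$. Applying (A.1) to $p_{m_l}$ gives
$$|u|\le e^{-\Lambda^l}+2e^{-3\Lambda^{l-1}}\le e^{-\Lambda^{l-1}}\quad\text{on }[-1,b+h_l].$$
Given $l_0$, choose $l_1$ with $\sum_{l_0<l\le l_1}h_l>1$. Start from $b=-\frac12$ and $l=l_1$, and lower $l$ until $b>\frac12$. This shows that $|u|\le e^{-\Lambda^{l_0}}$ on $[-1,\frac12]$. Let $l_0\to\infty$.

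**Step 3.** Suppose that $g$ vanishes on a ball of radius $\rho$, and that the concentric closed cube of side $8\rho$ lies in $\Omega$. Mollify $g$ at a scale less than $\rho/4$. Mollification preserves $\mathcal P_m$, and turns $L^2$ approximation on the cube into uniform approximation on the concentric ball of radius $3\rho$.

Apply Step 2 on each radius of that ball, after normalizing and shifting $H$ by a constant. Letting the scale tend to zero, we find that $g=0$ on the ball of radius $2\rho$. Since $\Omega$ is connected, a chain of small balls finishes the proof. ∎

**Lemma A.3.** *If a bounded measurable function $u$ on $[-1,1]$ has different one-sided limits at $0$, then $\operatorname{dist}_{L^2}(u,\mathcal P_m)\ge cm^{-1/2}$ for large $m$.*

*Proof.* Put $\tilde u(\theta)=u(\sin\theta)\cos\theta$. For $p\in\mathcal P_m$, the function $\tilde p$ is a trigonometric polynomial of degree at most $m+1$, and
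$$\|\tilde u-\tilde p\|_{L^2(-\pi,\pi)}\le\sqrt2\,\|u-p\|_{L^2}.$$
Choose a nonzero Schwartz function $\psi$ with $\hat\psi\ge0$ supported in $[2,3]$. Then $\int_{\mathbb R}\psi=0$, while
$$\int_0^\infty\psi=\frac i{2\pi}\int\hat\psi(\zeta)\zeta^{-1}\,d\zeta\ne0.$$
Let $\psi_m=m\psi(m\,\cdot)$. For $m\ge2$ we have $\int_{\mathbb R}\psi_m\tilde p=0$. By dominated convergence, $\int_{\mathbb R}\psi_m\tilde u$ has a nonzero limit. By periodicity and the decay of $\psi$,
$$c\le\Big|\int_{\mathbb R}\psi_m(\tilde u-\tilde p)\Big|\le C\sqrt m\,\|u-p\|_{L^2}.\qquad∎$$
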